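# Sharp upper bounds on the curvature of ReLU networks at noisy inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order robustness certificates require a constant $M$ such that the error of the linearized network is at most $M\|\boldsymbol r\|^2/2$ for every perturbation $\boldsymbol r$. For ReLU networks, no such constant holds at all inputs. We determine how large it must be at an input that carries noise. For a network of path norm $N$ and isotropic Gaussian noise of standard deviation $\sigma$, the probability that $M$ fails for some Euclidean perturbation is at most $\operatorname{erf}\big(N/(\sqrt2\,\sigma M)\big)$. This holds for every depth, width and input dimension, and a network with two ReLUs attains the bound. The result covers convolutions, pooling, and nondecreasing Lipschitz activations that are convex or S-shaped, and it has a version for every log-concave noise density. We also give a randomized algorithm that certifies a constant at a given input, down to a chosen resolution, using logarithmically many forward passes. Under Gaussian input noise, its output satisfies a tail bound that is again free of depth, width and dimension.

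## 1 Introduction

Small perturbations of the input can change the prediction of a neural network (Szegedy et al. [2014]). One way to rule them out is to linearize the network and control the error. Peck et al. [2017] do this for fully-connected layers, using Taylor's theorem and a bound $M$ on the second derivatives. Singla and Feizi [2020] and Entesari et al. [2024] obtain better curvature bounds, and Entesari and Fazlyab [2026] continue the expansion to the next order. These bounds need smooth activations. They diverge when a softplus is sharpened into a ReLU.

Peck et al. [2017, Section A.2] argue that ReLU networks nevertheless meet their assumptions once the derivative at the origin is set to zero. As stated, this is incorrect: the best Taylor constant of a single ReLU at $x\ne0$ is $1/(2|x|)$, whatever convention is used at zero. But this constant is large only near the kink. We therefore ask: *at what fraction of its inputs does a ReLU network satisfy Taylor's bound with a given constant?*

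It is not clear that this fraction can be controlled by the size of the weights. The number of kinks can grow exponentially with the depth, and the adversary chooses its direction after seeing the input. Certificates that stay inside one linear region (Croce et al. [2019]) are limited by the nearest kink. At random initialization, the estimates of Hanin and Rolnick [2019] for its distance decay with the number of neurons. Approximate linearity across many regions is known when the weights are random (Bartlett et al. [2021], Montanari and Wu [2023]).

We answer the question exactly for worst-case weights of a given path norm and Gaussian input noise. Outside an event of probability $\delta$, Taylor's bound holds for all Euclidean perturbations at once with

$$M=\sqrt{\frac2\pi}\,\frac{N}{\sigma\delta}.\tag{1}$$

For a hidden unit of a multilayer perceptron, $N$ is at most the bound on *first* derivatives that Algorithm A.1 of Peck et al. [2017] already computes. No second derivative of an activation appears.

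Several ingredients of the proof are classical. ReLU networks are differences of convex functions (Zhang et al. [2018]), and such differences can be handled through control functions (Veselý and Zajíček [1989]). Estimating a contact set by sliding paraboloids is the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré [1995]). Our use of it is closest to the rolling-ball argument of McMullen [1974], as developed by Schütt and Werner [1990] and Azagra et al. [2023]. The estimates in those works are qualitative or depend on the dimension. Here we confine the slopes of the control function to a zonotope whose size does not grow with depth at fixed path norm. The Prékopa–Leindler inequality then reduces this zonotope to a single segment, with no loss in the constant.

Sections 2 and 3 define curvature and the class of networks. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

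## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean norm and fix a seminorm $|\cdot|$ on the output space $\mathbb R^n$. For $n=1$ it is the absolute value. If $\boldsymbol f:\mathbb R^d\to\mathbb R^n$ has Jacobian $\boldsymbol J(\boldsymbol x)$ at $\boldsymbol x$, its Taylor remainder is

$$R_f(\boldsymbol x;\boldsymbol r)=\boldsymbol f(\boldsymbol x+\boldsymbol r)-\boldsymbol f(\boldsymbol x)-\boldsymbol J(\boldsymbol x)\boldsymbol r.$$

**Definition 2.1.** The *curvature* of $\boldsymbol f$ at $\boldsymbol x$ is

$$M_f(\boldsymbol x)=\sup_{\boldsymbol r\neq\boldsymbol 0}\frac{2\,|R_f(\boldsymbol x;\boldsymbol r)|}{\|\boldsymbol r\|^2}.$$

We put $M_f(\boldsymbol x)=\infty$ if $\boldsymbol f$ is not differentiable at $\boldsymbol x$.

The supremum runs over perturbations of all sizes, so $M_f(\boldsymbol x)$ sees every kink of the network. Throughout, $\zeta$ is a standard normal variable and $\operatorname{TV}$ is the total variation distance between two laws.

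## 3 Neural networks

A *gate* is a convex function $\varphi:\mathbb R^k\to\mathbb R$ that is nondecreasing and 1-Lipschitz in each argument. A *network* is a finite sequence of units $h:\mathbb R^d\to\mathbb R$ of the three types below, where the $h_j$ are earlier units. Each unit has a *path norm* $N(h)$ and a *companion* function $\bar h$.

| Type | $h$ | $N(h)$ | $\bar h$ |
|---|---|---|---|
| affine | $\boldsymbol w\cdot\boldsymbol x+b$ | $\lVert\boldsymbol w\rVert$ | $0$ |
| combination | $\sum_jv_jh_j+b$ | $\sum_j\lvert v_j\rvert N(h_j)$ | $\sum_j\lvert v_j\rvert\bar h_j$ |
| gate | $\varphi(h_1,\dots,h_k)$ | $\sum_jN(h_j)$ | $h+\sum_j(\bar h_j-h_j)$ |

The output is $\boldsymbol f=\sum_jh_j\boldsymbol u_j+\boldsymbol b$ with $\boldsymbol u_j,\boldsymbol b\in\mathbb R^n$. Its path norm and its *control function* are

$$N=\sum_j|\boldsymbol u_j|\,N(h_j),\qquad F=\sum_j|\boldsymbol u_j|\,\bar h_j.\tag{2}$$

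This is the path norm of Neyshabur et al. [2015] and Gonon et al. [2024], except that biases do not count and the first layer is measured in the Euclidean norm. We assume $N>0$.

We call $\boldsymbol x$ *regular* if $h_j$ and $\bar h_j$ are differentiable at $\boldsymbol x$ for all $j$ in (2). These functions are Lipschitz, so almost every point is regular.

### 3.1 Fully-connected and convolutional layers

Linear maps, convolutions and skip connections are combinations. ReLU, leaky ReLU and softplus are gates. More generally, consider a nondecreasing $A$-Lipschitz activation that is convex up to some point and concave after it, such as tanh or the logistic sigmoid. It can be built from our units, and it multiplies the path norm by $A$ (Lemma B.1).

Suppose layer $i$ of a multilayer perceptron has slope bound $A_i$ and maximal absolute row sum $s_i$. Then every unit of layer $L$ has path norm at most $N_L=\prod_{i\le L}A_is_i$, the first-derivative bound of Peck et al. [2017].

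### 3.2 Pooling layers

Average pooling is a combination and MAX-pooling is a gate. On nonnegative inputs, $L_p$ pooling with $p\geq1$ is the gate $\boldsymbol z\mapsto\|\mathrm{ReLU}(\boldsymbol z)\|_p$. Signed inputs can first be replaced by $\mathrm{ReLU}(z)+\mathrm{ReLU}(-z)$, which doubles their path norm.

### 3.3 Softmax output layers

For a classifier, $\boldsymbol f$ is the vector of logits and we use the seminorm $|\boldsymbol y|=\max_jy_j-\min_jy_j$. One curvature constant then covers all pairs of classes. If $c$ is the predicted class at $\boldsymbol x$, the robustness is

$$\Delta_{\rm adv}(\boldsymbol x;\boldsymbol f)=\inf\{\|\boldsymbol r\|\mid f_j(\boldsymbol x+\boldsymbol r)>f_c(\boldsymbol x+\boldsymbol r)\text{ for some }j\}.$$

## 4 Upper bounds on curvature

### 4.1 Noisy inputs

**Theorem 4.1.** *Let $\boldsymbol f$ be a network as in Section 3 with path norm $N$, and let $\boldsymbol X$ have a log-concave density on $\mathbb R^d$. Then for all $\lambda>0$,*

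$$\Pr[M_f(\boldsymbol X)>\lambda]\le\max_{\boldsymbol w}\operatorname{TV}\Big(\boldsymbol X,\ \boldsymbol X+\frac{2N}{\lambda}\frac{\boldsymbol w}{\|\boldsymbol w\|}\Big),$$

*where $\boldsymbol w$ ranges over the nonzero weight vectors of the affine units. In particular, if $\boldsymbol X\sim\mathcal N(\boldsymbol x_0,\sigma^2\boldsymbol I)$, then*

$$\Pr[M_f(\boldsymbol X)>\lambda]\le\Pr\Big[|\zeta|\le\frac N{\sigma\lambda}\Big]\le\sqrt{\frac2\pi}\,\frac N{\sigma\lambda}.\tag{3}$$

The center $\boldsymbol x_0$ is arbitrary. By conditioning, (3) also holds for any data distribution to which independent Gaussian noise is added.

Uniform noise on a cube of side $a$, as used for dequantizing images, is covered too. Write the first layer as combinations of the coordinates $x_j$, so that $N$ measures it in the $\ell_1$ norm. The bound then becomes $2N/(a\lambda)$.

The theorem also has content for smooth networks. The worst-case constant of Peck et al. [2017] grows at least quadratically in $N_L$ for a fixed nonlinear activation, whereas (1) grows linearly.

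For scalar outputs we obtain a precise replacement for the claim that ReLU networks have bounded second derivatives.

**Corollary 4.2.** *Let $f$ be a scalar network and $\lambda>0$. There is a function $\tilde f:\mathbb R^d\to\mathbb R$ with $\lambda$-Lipschitz gradient such that, for every $\boldsymbol x_0$ and $\sigma$, a point $\boldsymbol X\sim\mathcal N(\boldsymbol x_0,\sigma^2\boldsymbol I)$ satisfies*

$$\Pr\big[\tilde f(\boldsymbol X)=f(\boldsymbol X)\text{ and }\nabla\tilde f(\boldsymbol X)=\nabla f(\boldsymbol X)\big]\ge\Pr\Big[|\zeta|>\frac N{\sigma\lambda}\Big].$$

### 4.2 Tightness

**Theorem 4.3.**

1. *For all $d,\boldsymbol x_0,\sigma,N$ and $\lambda$, some scalar network with two ReLUs and path norm $N$ attains equality in the first inequality of (3).*
2. *Let $d\ge2$ and $\boldsymbol X\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$. Put $f(\boldsymbol x)=d^{-1/2}\sum_i\mathrm{ReLU}(x_i)$ and $\boldsymbol h(\boldsymbol x)=\mathrm{ReLU}(\boldsymbol x)$, the latter with the Euclidean output norm. With probability at least $1/2$, both $M_f(\boldsymbol X)\ge\sqrt d/4$ and $M_h(\boldsymbol X)\ge d/4$.*

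Both layers of $f$ in item 2 have spectral norm one. Hence the path norm in (3) cannot be replaced by the product of spectral norms.

The map $\boldsymbol h$ concerns the factor $\sqrt n$ in the remainder bound of Peck et al. [2017] for a hidden layer of width $n$. For ReLU layers the correct factor is $n$, and Theorem 4.1 provides it because such a layer has $N\le nN_L$.

### 4.3 Robustness

Let $c$ be the predicted class at $\boldsymbol x$. For $j\ne c$, put $\kappa_j=f_c(\boldsymbol x)-f_j(\boldsymbol x)$ and $\gamma_j=\|\nabla f_c(\boldsymbol x)-\nabla f_j(\boldsymbol x)\|$.

**Corollary 4.4.** *Let $\boldsymbol f$ be the logit map of a network, let $\boldsymbol X\sim\mathcal N(\boldsymbol x_0,\sigma^2\boldsymbol I)$, and let $M$ be given by (1). With probability at least $1-\delta$, both of the following hold at $\boldsymbol x=\boldsymbol X$.*

1. *The robustness satisfies*
$$\Delta_{\rm adv}(\boldsymbol x;\boldsymbol f)\ge\min_{j\neq c}\frac{\sqrt{\gamma_j^2+2M\kappa_j}-\gamma_j}{M}.$$
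2. *Suppose all $\kappa_j$ and $\gamma_j$ are positive. Put $\ell=\min_j\kappa_j/\gamma_j$ and $\rho=M\ell/\min_j\gamma_j$. If $\rho<1/2$, then*
$$(1-\rho)\,\ell\le\Delta_{\rm adv}(\boldsymbol x;\boldsymbol f)\le(1+2\rho)\,\ell.$$

The passage from a curvature constant to such radii is known (Peck et al. [2017], Entesari et al. [2024]). What is new is that it applies to nonsmooth networks with the constant (1). The quantity $\ell$ is the length of the first DeepFool step (Moosavi-Dezfooli et al. [2016]), so item 2 is an accuracy guarantee for that estimate.

### 4.4 Computation of $M$

Theorem 4.1 does not tell us whether a given input is exceptional. Algorithm 4.1 certifies a constant at a given input by probing the control function along random lines. This extends the random-probe estimate of a matrix norm due to Dixon [1983].

**Algorithm 4.1: Certification of $M$ at one input**

**Data:** a network with path norm $N$ and control function $F$; a point $\boldsymbol x$; a scale $\sigma>0$; integers $m\ge1$ and $S\ge0$.
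**Result:** a constant $\hat M$ for the resolution $\tau=2^{-S}\sigma$.

```
begin
    M ← 4N/σ
    for i from 1 to m do
        draw Z from N(0, I)
        for j from 0 to S do
            t ← σ / 2^j
            M ← max{ M, 8 (F(x + tZ) + F(x − tZ) − 2F(x)) / t² }
        end
    end
    return M
end
```

By the table in Section 3, evaluating $F$ costs a constant multiple of a forward pass. The algorithm needs $2m(S+1)+1$ evaluations.

**Theorem 4.5.** *The output $\hat M$ of Algorithm 4.1 has the following properties.*

1. *For every regular $\boldsymbol x$, with probability at least $1-0.69^m$ over the probes,*
$$|R_f(\boldsymbol x;\boldsymbol r)|\le\frac{\hat M}2\max\{\|\boldsymbol r\|,\tau\}^2\quad\text{for all }\boldsymbol r\in\mathbb R^d.$$
2. *If the input is drawn from $\mathcal N(\boldsymbol x_0,\sigma^2\boldsymbol I)$ independently of the probes, then for all $S$ and $\lambda>0$,*
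$$\Pr[\hat M>\lambda]\le\frac{135\,mN}{\sigma\lambda}.$$

Item 1 makes no assumption on the distribution of the input. On its event, the first bound of Corollary 4.4 holds with $\hat M$ in place of $M$ whenever the resulting radius is at least $\tau$. A failure probability $\eta$ therefore costs $\mathcal O\big(\log(1/\eta)\,(1+\log(\sigma/\tau))\big)$ forward passes.

## 5 Conclusion and future work

ReLU networks do not have bounded curvature. Under Gaussian input noise, however, the tail of their curvature is controlled by the path norm alone, and the worst case already occurs with two neurons.

The results concern Euclidean perturbations of the noisy input. Theorem 4.1 does not certify the clean point $\boldsymbol x_0$. Path norms of trained deep networks can also be very large (Gonon et al. [2024]), and we make no claim that the bounds are numerically tight for such networks. Two questions remain open: the optimal dependence on $d$ for $\ell_\infty$ perturbations, and whether a deterministic polynomial-time certificate can match Theorem 4.5.

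## A Proofs of upper bounds

### A.1 Control functions

For a compact convex set $K\subset\mathbb R^d$, let $H_K(\boldsymbol z)=\max_{\boldsymbol k\in K}\boldsymbol k\cdot\boldsymbol z$. A convex function $P:\mathbb R^d\to\mathbb R$ *has slopes in $K$* if

$$P(\boldsymbol x)-P(\boldsymbol y)\le H_K(\boldsymbol x-\boldsymbol y)\quad\text{for all }\boldsymbol x,\boldsymbol y.$$

All its subgradients then lie in $K$. The property is preserved by convex combinations, by adding constants, and by suprema that are finite-valued. Under nonnegative linear combinations, the sets $K$ combine by Minkowski addition.

Assign to each unit a set $K(h)$. It is the segment $[-\boldsymbol w,\boldsymbol w]$ for an affine unit, $\sum_j|v_j|K(h_j)$ for a combination, and $\sum_jK(h_j)$ for a gate.

**Lemma A.1.** *For every unit $h$, both $\bar h+h$ and $\bar h-h$ are convex with slopes in $K(h)$.*

*Proof.* We use induction along the network. The claim is clear for affine units. For a combination,

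$$\bar h\pm h=\sum_j|v_j|\big(\bar h_j\pm\operatorname{sgn}(v_j)h_j\big)\pm b,$$

and the induction hypothesis applies to each term.

For a gate, $\bar h-h=\sum_j(\bar h_j-h_j)$ has the required form. The gate $\varphi$ is the supremum of its supporting affine functions $\boldsymbol z\mapsto\boldsymbol a\cdot\boldsymbol z+\beta$, and each of these has $\boldsymbol a\in[0,1]^k$. Hence

$$\bar h+h=2\varphi(h_1,\dots,h_k)+\sum_j(\bar h_j-h_j)
=\sup_{(\boldsymbol a,\beta)}\Big\{2\beta+\sum_j\big[a_j(\bar h_j+h_j)+(1-a_j)(\bar h_j-h_j)\big]\Big\}.$$

The $j$th bracket is a convex combination of two convex functions with slopes in $K(h_j)$. So the supremum is convex with slopes in $\sum_jK(h_j)$. □

Note that a gate with one argument does not enlarge $K$. This is why the depth never enters the bounds.

**Lemma A.2.** *The control function $F$ is convex with slopes in a set*

$$K=\sum_i\theta_i[-\boldsymbol v_i,\boldsymbol v_i],\qquad\theta_i>0,\qquad\sum_i\theta_i=1,\tag{4}$$

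*where the sum is finite and each $\boldsymbol v_i$ equals $N\boldsymbol w/\|\boldsymbol w\|$ for a weight vector $\boldsymbol w$ of an affine unit. At every regular $\boldsymbol x$,*

$$|R_f(\boldsymbol x;\boldsymbol r)|\le R_F(\boldsymbol x;\boldsymbol r)\quad\text{for all }\boldsymbol r.\tag{5}$$

*Proof.* Each $\bar h_j$ is the average of $\bar h_j+h_j$ and $\bar h_j-h_j$. By Lemma A.1, $F$ is convex with slopes in $K=\sum_j|\boldsymbol u_j|K(h_j)$.

The recursions for $K(h)$ and $N(h)$ have the same coefficients. Thus $K=\sum_ic_i[-\boldsymbol w_i,\boldsymbol w_i]$ with $c_i\geq0$ and $\sum_ic_i\|\boldsymbol w_i\|=N$. Dropping zero terms and putting $\theta_i=c_i\|\boldsymbol w_i\|/N$ gives (4).

A convex function has a nonnegative Taylor remainder. Applied to $\bar h_j\pm h_j$, this gives $|R_{h_j}|\le R_{\bar h_j}$ at regular points. The triangle inequality now yields (5). □

### A.2 Noisy inputs

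**Lemma A.3.** *Let $F$ be convex with slopes in a compact convex set $K$, let $p$ be a log-concave density and let $\lambda>0$. Put*

$$\Omega=\{\boldsymbol x\mid M_F(\boldsymbol x)\le\lambda\},\qquad q(\boldsymbol y)=\inf_{\boldsymbol k\in K}p(\boldsymbol y+\boldsymbol k/\lambda).$$

*Then $\int_\Omega p\ge\int_{\mathbb R^d}q$.*

*Proof.* The set $\Omega$ is Borel, and $q$ is measurable because it is log-concave. Define $T:\Omega\to\mathbb R^d$ by $T(\boldsymbol x)=\boldsymbol x-\nabla F(\boldsymbol x)/\lambda$.

We first show that $T$ is onto. Fix $\boldsymbol y$. Since $F$ is Lipschitz, the function $F(\boldsymbol z)-\frac\lambda2\|\boldsymbol z-\boldsymbol y\|^2$ attains its maximum at some $\boldsymbol x$. Then

$$F(\boldsymbol x+\boldsymbol r)-F(\boldsymbol x)\le\lambda(\boldsymbol x-\boldsymbol y)\cdot\boldsymbol r+\frac\lambda2\|\boldsymbol r\|^2\quad\text{for all }\boldsymbol r.$$

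It follows that $\lambda(\boldsymbol x-\boldsymbol y)$ is the only subgradient at $\boldsymbol x$, so it is the gradient. Thus $\boldsymbol x\in\Omega$ and $T(\boldsymbol x)=\boldsymbol y$.

Next we show that $T$ is 1-Lipschitz. Take $\boldsymbol x,\boldsymbol x'\in\Omega$, and put $\boldsymbol g=\nabla F(\boldsymbol x)-\nabla F(\boldsymbol x')$ and $\boldsymbol z=\boldsymbol x-\boldsymbol g/\lambda$. By convexity and the definition of $\Omega$,

$$F(\boldsymbol x')+\nabla F(\boldsymbol x')\cdot(\boldsymbol z-\boldsymbol x')\le F(\boldsymbol z)\le F(\boldsymbol x)+\nabla F(\boldsymbol x)\cdot(\boldsymbol z-\boldsymbol x)+\frac\lambda2\|\boldsymbol z-\boldsymbol x\|^2.$$

This rearranges to

$$F(\boldsymbol x)-F(\boldsymbol x')-\nabla F(\boldsymbol x')\cdot(\boldsymbol x-\boldsymbol x')\ge\frac{\|\boldsymbol g\|^2}{2\lambda}.$$

Adding the same inequality with $\boldsymbol x$ and $\boldsymbol x'$ exchanged gives $\boldsymbol g\cdot(\boldsymbol x-\boldsymbol x')\ge\|\boldsymbol g\|^2/\lambda$. Therefore

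$$\|T(\boldsymbol x)-T(\boldsymbol x')\|^2=\|\boldsymbol x-\boldsymbol x'\|^2-\frac2\lambda\,\boldsymbol g\cdot(\boldsymbol x-\boldsymbol x')+\frac{\|\boldsymbol g\|^2}{\lambda^2}\le\|\boldsymbol x-\boldsymbol x'\|^2.$$

Finally, $\nabla F(\boldsymbol x)\in K$ implies $p(\boldsymbol x)\ge q(T(\boldsymbol x))$ on $\Omega$. As $T$ is onto, for every $s>0$ we have

$$\{q>s\}\subseteq T\big(\Omega\cap\{p>s\}\big).$$

A 1-Lipschitz map does not increase Lebesgue outer measure. So $\operatorname{vol}\{q>s\}\le\operatorname{vol}(\Omega\cap\{p>s\})$, and integrating over $s$ proves the lemma. □

*Proof of Theorem 4.1.* Let $p$ be the density of $\boldsymbol X$, and take $F$ and $K$ from Lemma A.2. By (5), $M_f\le M_F$ almost everywhere. Lemma A.3 then gives $\Pr[M_f(\boldsymbol X)\le\lambda]\ge\int q$. Define

$$q_i(\boldsymbol y)=\min\{p(\boldsymbol y-\boldsymbol v_i/\lambda),\ p(\boldsymbol y+\boldsymbol v_i/\lambda)\},$$

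so that $\int q_i=1-\operatorname{TV}(\boldsymbol X,\boldsymbol X+2\boldsymbol v_i/\lambda)$.

By (4), every $\boldsymbol k\in K$ can be written as $\sum_i\theta_i\boldsymbol k_i$ with $\boldsymbol k_i\in[-\boldsymbol v_i,\boldsymbol v_i]$. For arbitrary points $\boldsymbol y_i$, two applications of log-concavity give

$$p\Big(\sum_i\theta_i\boldsymbol y_i+\boldsymbol k/\lambda\Big)\ge\prod_ip(\boldsymbol y_i+\boldsymbol k_i/\lambda)^{\theta_i}\ge\prod_iq_i(\boldsymbol y_i)^{\theta_i}.$$

Taking the infimum over $\boldsymbol k$, we get $q(\sum_i\theta_i\boldsymbol y_i)\ge\prod_iq_i(\boldsymbol y_i)^{\theta_i}$. By Lemma B.2,

$$\int q\ge\prod_i\Big(\int q_i\Big)^{\theta_i}\ge1-\max_i\operatorname{TV}(\boldsymbol X,\boldsymbol X+2\boldsymbol v_i/\lambda).$$

This is the first claim. For Gaussian $\boldsymbol X$ we have $\operatorname{TV}(\boldsymbol X,\boldsymbol X+\boldsymbol v)=\Pr[|\zeta|\le\|\boldsymbol v\|/(2\sigma)]$. The density of $\zeta$ is at most $1/\sqrt{2\pi}$, so (3) follows. □

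*Proof of Corollary 4.2.* Let $E=\{M_f\le\lambda\}$. For $\boldsymbol x,\boldsymbol y\in E$ and every $\boldsymbol z$,

$$f(\boldsymbol y)+\nabla f(\boldsymbol y)\cdot(\boldsymbol z-\boldsymbol y)-\frac\lambda2\|\boldsymbol z-\boldsymbol y\|^2\le f(\boldsymbol z)\le f(\boldsymbol x)+\nabla f(\boldsymbol x)\cdot(\boldsymbol z-\boldsymbol x)+\frac\lambda2\|\boldsymbol z-\boldsymbol x\|^2.$$

The choice $\boldsymbol z=\frac12(\boldsymbol x+\boldsymbol y)-\frac1{2\lambda}(\nabla f(\boldsymbol x)-\nabla f(\boldsymbol y))$ gives the hypothesis of Lemma B.3 with $a=f$ and $\boldsymbol g=\nabla f$. That lemma supplies $\tilde f$, and (3) bounds the probability of $E$. □

### A.3 Tightness

*Proof of Theorem 4.3.* For item 1, translate so that $\boldsymbol x_0=\boldsymbol 0$. Put $\varepsilon=N/\lambda$ and

$$f(\boldsymbol x)=N\,\mathrm{ReLU}\big(\varepsilon-\mathrm{ReLU}(x_1+\varepsilon/2)\big).$$

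This network has path norm $N$. It has slope $-N$ between its two kinks $x_1=\pm\varepsilon/2$ and is constant on either side.

Suppose $x_1$ lies at distance $t\in(0,\varepsilon/2)$ from a kink. A step of length $2t$ through that kink crosses no other kink, and its remainder has absolute value $Nt$. Hence $M_f(\boldsymbol x)\ge N/(2t)>\lambda$. This covers all $|x_1|<\varepsilon$ apart from three values. So $\Pr[M_f(\boldsymbol X)>\lambda]\ge\Pr[|\zeta|<\varepsilon/\sigma]$, which matches (3).

For item 2, reversing the sign of the smallest coordinate shows that

$$M_h(\boldsymbol x)\ge\frac1{2\min_i|x_i|},\qquad M_f(\boldsymbol x)\ge\frac1{2\sqrt d\,\min_i|x_i|}.$$

The function $t\mapsto\Pr[|\zeta|\le t]$ is concave on $[0,\infty)$, so it is at least $0.68\,t$ on $[0,1]$. Consequently

$$\Pr\big[\min_i|X_i|\le2/d\big]\ge1-(1-1.36/d)^d\ge1-e^{-1.36}>1/2.\qquad\square$$

### A.4 Robustness

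*Proof of Corollary 4.4.* By (3), $M_f(\boldsymbol X)\le M$ with probability at least $1-\delta$. On this event, for all $j\ne c$ and all $\boldsymbol r$,

$$\big|f_c(\boldsymbol x+\boldsymbol r)-f_j(\boldsymbol x+\boldsymbol r)-\kappa_j-(\nabla f_c(\boldsymbol x)-\nabla f_j(\boldsymbol x))\cdot\boldsymbol r\big|\le\frac M2\|\boldsymbol r\|^2.$$

For $\|\boldsymbol r\|=t$, the margin over class $j$ is therefore at least $\kappa_j-\gamma_jt-Mt^2/2$. Solving for the nonnegative root gives item 1.

In item 2, this margin is at least $\gamma_j(\ell-t-\rho t^2/(2\ell))$, which is positive for $t\le(1-\rho)\ell$. For the upper bound, take $j$ with $\kappa_j/\gamma_j=\ell$ and move a distance $(1+2\rho)\ell$ in the direction of $\nabla f_j(\boldsymbol x)-\nabla f_c(\boldsymbol x)$. The margin becomes at most

$$\gamma_j\ell\rho\big((1+2\rho)^2/2-2\big),$$

which is negative for $\rho<1/2$. □

### A.5 Computation of $M$

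*Proof of Theorem 4.5, item 1.* By (5), it suffices to bound $R(\boldsymbol r)=R_F(\boldsymbol x;\boldsymbol r)$. This function is convex and nonnegative, with $R(\boldsymbol 0)=0$. Since $F$ is $N$-Lipschitz, $R(\boldsymbol r)\le2N\|\boldsymbol r\|$. For $\|\boldsymbol r\|\ge\sigma$ the claim thus follows from $\hat M\ge4N/\sigma$.

Let $\boldsymbol r^*$ maximize $2R(\boldsymbol r)/\max\{\|\boldsymbol r\|,\tau\}^2$ over $\|\boldsymbol r\|\le\sigma$, and call the maximum $\mu$. We may assume $\mu>0$. Let $t$ be the smallest scale of the algorithm with $t\ge\|\boldsymbol r^*\|$. Then $t\le2\max\{\|\boldsymbol r^*\|,\tau\}$.

Choose a subgradient $\boldsymbol\xi$ of $R$ at $\boldsymbol r^*$. It is nonzero because $R(\boldsymbol r^*)>R(\boldsymbol 0)$, and it does not depend on the probes. Since $\Pr[|\zeta|<1]<0.69$, with probability at least $1-0.69^m$ some probe satisfies $|\boldsymbol\xi\cdot\boldsymbol Z|\ge\|\boldsymbol\xi\|$. For the appropriate sign,

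$$R(\pm t\boldsymbol Z)\ge R(\boldsymbol r^*)+\|\boldsymbol\xi\|\,(t-\|\boldsymbol r^*\|)\ge R(\boldsymbol r^*).$$

The second difference computed by the algorithm equals $R(t\boldsymbol Z)+R(-t\boldsymbol Z)$. Hence $\hat M\ge8R(\boldsymbol r^*)/t^2\ge\mu$. □

For item 2 we replace the random line by a random ellipse, along which the Gaussian law is invariant. The rotation is the Maurey–Pisier device (Pisier [1986]), and moving a maximal inequality along it is the transference principle of Calderón [1968].

*Proof of Theorem 4.5, item 2.* Replacing $F(\boldsymbol z)$ by $F(\boldsymbol x_0+\sigma\boldsymbol z)/\sigma^2$ and $N$ by $N/\sigma$, we may assume $\boldsymbol x_0=\boldsymbol 0$ and $\sigma=1$. The claim is trivial for $\lambda<4N$. For larger $\lambda$, a union bound reduces it to the case of one probe $\boldsymbol Z$. Define

$$\boldsymbol X_\alpha=\boldsymbol X\cos\alpha+\boldsymbol Z\sin\alpha,\qquad G(\alpha)=F(\boldsymbol X_\alpha),\qquad B=\max_\alpha H_K(\boldsymbol X_\alpha).$$

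By (4), $H_K(\boldsymbol z)=\sum_i\theta_i|\boldsymbol v_i\cdot\boldsymbol z|$. So $B\le H_K(\boldsymbol X)+H_K(\boldsymbol Z)$, and $\mathbb EB\le2\sqrt{2/\pi}\,N\le1.6N$.

The midpoint of $\boldsymbol X_{\alpha+s}$ and $\boldsymbol X_{\alpha-s}$ is $\boldsymbol X_\alpha\cos s$. Since $F$ is convex with slopes in $K$,

$$G(\alpha+s)+G(\alpha-s)\ge2G(\alpha)-2(1-\cos s)B\ge2G(\alpha)-s^2B.$$

Thus $G(\alpha)+B\alpha^2/2$ is convex. Its second derivative is a nonnegative $2\pi$-periodic measure $\nu$ with mass $2\pi B$ per period.

Let $\nu^*$ be the maximal function of Lemma B.4. The fraction of angles with $\nu^*(\alpha)>u$ is at most $2B/u$. Replacing $(\boldsymbol X,\boldsymbol Z)$ by $(\boldsymbol X_\alpha,\boldsymbol X_{\alpha+\pi/2})$ preserves the joint law and $B$, and shifts $\nu$ by $\alpha$. So $\nu^*(\alpha)$ has the same law for every $\alpha$. Averaging over $\alpha$, and using Markov's inequality for $B$, we obtain

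$$\Pr[\nu^*(0)>u]\le\frac{3.2N}u,\qquad\Pr[B>u]\le\frac{1.6N}u.\tag{6}$$

Now let $0<t\le1$ and write $t=\sin s$ with $t\le s\le\pi t/2$. We have $\boldsymbol X\pm t\boldsymbol Z=\boldsymbol X_{\pm s}+(1-\cos s)\boldsymbol X$ and $1-\cos s\le t^2$. Therefore $F(\boldsymbol X\pm t\boldsymbol Z)\le G(\pm s)+t^2B$. Moreover,

$$G(s)+G(-s)-2G(0)=\int_0^s\nu\big((-u,u)\big)\,du-s^2B\le s^2\nu^*(0)-t^2B.$$

Combining these estimates and using $\pi^2/4<2.5$ gives

$$\frac{F(\boldsymbol X+t\boldsymbol Z)+F(\boldsymbol X-t\boldsymbol Z)-2F(\boldsymbol X)}{t^2}\le2.5\,\nu^*(0)+B$$

for all $0<t\le1$ simultaneously. If eight times the left-hand side exceeds $\lambda$ for some $t$, then $\nu^*(0)$ or $B$ exceeds $\lambda/28$. By (6), this has probability at most $28\cdot4.8N/\lambda<135N/\lambda$. □

## B Auxiliary results

**Lemma B.1.** *Let $g:\mathbb R\to\mathbb R$ be nondecreasing and $A$-Lipschitz with $A>0$. Suppose $g$ is convex on $(-\infty,t_0]$ and concave on $[t_0,\infty)$ for some $t_0\in[-\infty,\infty]$. Then for every unit $h$, the function $g(h)$ can be computed by gates and combinations with path norm $A\,N(h)$.*

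*Proof.* After scaling, we may assume $A=1$. If $g$ is convex, it is a gate. If $g$ is concave, then $t\mapsto-g(-t)$ is a gate, and the two sign changes do not affect the path norm.

Otherwise, shift so that $t_0=0$ and $g(0)=0$. Define

$$\varphi(t)=\begin{cases}g(t)&t\le0\\t&t>0\end{cases},\qquad\psi(t)=\begin{cases}t&t\le0\\g(t)&t>0\end{cases}.$$

Both functions are nondecreasing and 1-Lipschitz, $\varphi$ is convex and $\psi$ is concave. Since $g=\psi\circ\varphi$, the first two cases apply. □

The remaining three results are classical, and we use them without proof.

**Lemma B.2** (Prékopa–Leindler inequality; Prékopa [1973]). *Let $\theta_1,\dots,\theta_k>0$ sum to one. Let $q,q_1,\dots,q_k$ be nonnegative measurable functions on $\mathbb R^d$ with $q(\sum_i\theta_i\boldsymbol y_i)\ge\prod_iq_i(\boldsymbol y_i)^{\theta_i}$ for all $\boldsymbol y_1,\dots,\boldsymbol y_k$. Then $\int q\ge\prod_i(\int q_i)^{\theta_i}$.*

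**Lemma B.3** (Wells [1973]; see also Azagra et al. [2018]). *Let $E\subseteq\mathbb R^d$, $a:E\to\mathbb R$, $\boldsymbol g:E\to\mathbb R^d$ and $\lambda>0$. Suppose that for all $\boldsymbol x,\boldsymbol y\in E$,*

$$a(\boldsymbol y)\le a(\boldsymbol x)+\frac12(\boldsymbol g(\boldsymbol x)+\boldsymbol g(\boldsymbol y))\cdot(\boldsymbol y-\boldsymbol x)+\frac\lambda4\|\boldsymbol x-\boldsymbol y\|^2-\frac1{4\lambda}\|\boldsymbol g(\boldsymbol x)-\boldsymbol g(\boldsymbol y)\|^2.$$

*Then some function on $\mathbb R^d$ with $\lambda$-Lipschitz gradient has value $a$ and gradient $\boldsymbol g$ on $E$.*

**Lemma B.4** (Hardy–Littlewood maximal inequality). *Let $\nu$ be a nonnegative measure of finite mass $|\nu|$ on the circle $\mathbb R/2\pi\mathbb Z$, and put*

$$\nu^*(\alpha)=\sup_{0<s\le\pi/2}\frac{\nu\big((\alpha-s,\alpha+s)\big)}{2s}.$$

*Then for every $u>0$, the set $\{\nu^*>u\}$ has length at most $2|\nu|/u$.*
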